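# Distribution-Free Bounds and Exact GOE Asymptotics for Sparse Solutions to Random Standard Quadratic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard quadratic optimization problem (StQP) asks for the minimum of a quadratic form $x^TQx$ on the standard simplex in $\mathbb R^n$. Let $\kappa$ be the number of positive components of a sparsest optimal solution. Chen and Peng bounded the distribution of $\kappa$ for random data with a concave distribution function and for the Gaussian Orthogonal Ensemble (GOE). We strengthen both results. First, suppose that the upper triangular elements of $Q$ are i.i.d., or that $Q=(M+M^T)/2$ with i.i.d. elements in $M$. We prove that $P(\kappa\ge k)\le C^k/k!$ for all $n$ and $k$ and for every distribution, where $C$ is an absolute constant. As a bound over all dimensions and distributions, this is optimal up to the value of $C$. Second, for the GOE and every fixed $k\ge2$, we prove that $P(\kappa=k)\sim c_k\sqrt{\ln n}/n^{k-1}$ as $n\to\infty$ and identify $c_k$. This was known for $k=2$.

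**Key words.** Standard quadratic programming, sparse solutions, random matrices, distribution-free bounds, Janson's inequality.

## 1 Introduction

This paper studies the problem
$$\min\ x^TQx\qquad\text{s.t.}\quad e^Tx=1,\quad x\ge0, \tag{1}$$
for a symmetric matrix $Q\in\mathbb R^{n\times n}$. Bomze [2] named it the standard quadratic optimization problem (StQP). It contains the maximum clique problem and copositivity testing, so it is hard in the worst case. Random instances, however, tend to have optimal solutions with very few positive components. We write $\kappa$ for the smallest support size of a global optimal solution, and consider three models.

- **Model I.** The elements $Q_{ij}$, $i\le j$, are i.i.d.
- **Model II.** $Q=(M+M^T)/2$, where the $n^2$ elements of $M$ are i.i.d. The standard normal case is the GOE.
- **Model III.** The elements $Q_{ij}$, $i\le j$, are independent, with cdf $G$ on the diagonal and cdf $F$ off it, and $G\ge\alpha F$ for some $\alpha\in(0,1]$.

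Model III contains Model I with $\alpha=1$. It contains Model II with $\alpha=1/2$, because an average of two numbers is at least their minimum.

Chen, Peng and Zhang [6] obtained an exponential tail for $\kappa$ in Model III when $G$ is concave on its support. Chen and Peng [5] brought in the second-order optimality condition. For Model I with a continuous cdf that is concave on its support, their Theorem 3.5 gives
$$P(\kappa=k)\le\frac{(k-1)^{k-1}2^{k-1}}{((k-1)!)^2}. \tag{2}$$
For the GOE and fixed $k$, their Theorem 3.10 gives $P(\kappa=k)=O((\ln n)^{k-1}/n^{k-2})$. They asked how tight these bounds are, and what holds for normal data in Model I and for general data in Model II.

Chen and Pittel [7] went beyond concavity. In Model I they proved an exponential tail for a class of regular distributions that are bounded below. For left tails of exponential type they proved polylogarithmic bounds on $\kappa$ in Models I and II, for instance of order $(\ln n)^{3/2}$ for normal data in Model I. For an arbitrary continuous distribution in Model I, their bound is $O(\sqrt n)$.

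More recently, Chen [3] studied the graph of the off-diagonal elements that lie below the smallest diagonal element. Its components have at most four vertices with high probability, under a tail condition that holds for the GOE but fails in Model I. For the GOE, Chen [4] proved that $P(\kappa>1)\sim2\sqrt{2\pi}\sqrt{\ln n}/n$, with supports of size three or more contributing negligibly.

Our purpose is to remove the distributional assumptions and to find the exact answer for the GOE at every fixed support size. We prove the following.

1. In Models I and II, $P(\kappa\ge k)\le C^k/k!$ with an absolute constant $C$ (Theorem 3.4). The distribution is arbitrary. It may have atoms or heavy tails, and it may depend on $n$.
2. As a bound over all dimensions and distributions, this is optimal up to $C$ in both models (Theorem 4.1). In Model III the tail is exponential without concavity (Theorem 4.2).
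3. For the GOE, $P(\kappa=k)\le C\exp(-k^2/4)\sqrt{\ln n}/n^{k-1}$ for all $n\ge k\ge2$. Moreover, $P(\kappa=k)\sim c_k\sqrt{\ln n}/n^{k-1}$ for each fixed $k\ge2$ (Theorem 3.7).

The analyses in [5, 6, 7] extract from the first-order condition a single row with a small average. We use every row. Each row of an optimal support contains two elements, possibly the same one, whose mean is at most the optimal value, and one of the two can always be taken from a common set of $O(\ln k)$ columns. If such pairs of values were likely, some edge of the simplex would already give a small objective value. This comparison needs no information about the distribution.

Section 2 collects the tools, and Section 3 proves the two main theorems. Section 4 treats tightness and Model III, and Section 5 concludes. The key counting estimate is proved in the appendix.

As for notation, $e$ and $E$ are the all-ones vector and matrix, $e_i$ is the $i$-th unit vector, and $\mathbb E$ denotes expectation. For a nonempty $K\subseteq[n]=\{1,\dots,n\}$, $Q_K$ is the principal submatrix indexed by $K$, and $\nu(K)$ is the optimal value of (1) for $Q_K$. The standard normal density and cdf are $\phi$ and $\Phi$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

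## 2 Preliminary Results

Call $K$ *critical* if $\nu(K)<\nu(K')$ for every nonempty proper subset $K'$ of $K$. The support of a sparsest optimal solution is critical. Part (a) below restates the usual optimality conditions (see [5, 6]). Part (b) is a variant of the graph decomposition in [3].

**Proposition 2.1.** *Let $|K|\ge2$.*

*(a) $K$ is critical if and only if $Q_K$ is positive definite on $e^\perp$ and $Q_Kx=\lambda e$ for some $\lambda$ and some $x>0$ with $e^Tx=1$. In that case $\lambda=\nu(K)$.*

*(b) If $K$ is critical, the pairs $\{i,j\}$ with $Q_{ij}<\nu(K)$ form a connected graph on $K$.*

*Proof.* If $Q_Kx=\lambda e$ and $e^Tx=1$, then
$$(x+z)^TQ_K(x+z)=\lambda+z^TQ_Kz\qquad\text{for all }z\perp e.$$
This gives sufficiency in (a). Conversely, if $K$ is critical, every minimizer $x$ is positive and so satisfies $Q_Kx=\lambda e$. A nonzero $z\perp e$ with $z^TQ_Kz\le0$ would lead from $x$ to a minimizer on the boundary, which is impossible.

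For (b), put $A=Q_K-\nu(K)E$. Suppose that $K$ splits into two nonempty parts with $A_{ij}\ge0$ between them, and split $x=x'+x''$ accordingly. Criticality gives $0=x^TAx\ge x'^TAx'+x''^TAx''>0$, a contradiction. $\square$

We use Janson's inequality [9] in the form proved by Riordan and Warnke.

**Theorem 2.2** ([12]). *Let $\mathcal A_1,\dots,\mathcal A_N$ be decreasing events in finitely many independent real random variables. Put $\mu=\sum_iP(\mathcal A_i)$ and $\Delta=\sum P(\mathcal A_i\cap\mathcal A_j)$. The second sum is over the ordered pairs, including $i=j$, of events that involve a common variable. Then the probability that no $\mathcal A_i$ occurs is at most $\exp(-\mu^2/(2\Delta))$.*

By changing signs, the direction of monotonicity may be chosen separately for each variable.

Let $H_j$ be a $j\times j$ GOE matrix. Write $\det_+A=\det A$ if $A\succ0$, and $\det_+A=0$ otherwise. Define
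$$p_j=P(H_j\succ0),\qquad d_j=\mathbb E\,{\det}_+H_j,\qquad p_0=d_0=1.$$
The exponent in the next result was computed by Dean and Majumdar. The underlying large deviation principle is due to Ben Arous and Guionnet.

**Theorem 2.3** ([1, 8]). *As $j\to\infty$, $\ln p_j=-\left(\frac{\ln3}{4}+o(1)\right)j^2$.*

The variable $\|H_j\|_F^2$ is chi-squared with $N=j(j+1)/2$ degrees of freedom, and it is independent of $H_j/\|H_j\|_F$. Since $|\det H_j|\le\|H_j\|_F^j$, we have
$$d_j\le p_j\,\mathbb E\|H_j\|_F^j\le p_j\prod_{i=0}^{j-1}(N+2i)^{1/2}\le(j+2)^jp_j. \tag{3}$$

Finally, we may smooth the data.

**Lemma 2.4.** *In each of the three models, an upper bound on $P(\kappa\ge k)$ that depends only on $n,k,\alpha$ holds for all distributions if it holds whenever $F$ and $G$ have positive densities on $\mathbb R$.*

*Proof.* Add $\varepsilon$ times an independent standard normal variable to each $Q_{ij}$, $i\le j$, or to each $M_{ij}$ in Model II. The new matrix $Q^\varepsilon$ belongs to the same model with the same $\alpha$, and its elements have positive densities. As $\varepsilon\to0$, every limit of optimal solutions for $Q^\varepsilon$ is optimal for $Q$, and the support size cannot grow in the limit. Hence $\kappa(Q)\le\liminf\kappa(Q^\varepsilon)$, and Fatou's lemma applies. $\square$

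## 3 Sharp Bounds on Sparse Solutions to Random StQPs

If $K$ is the support of a sparsest optimal solution and $K^c=[n]\setminus K$ is nonempty, then $K$ is critical and $\nu(K^c)\ge\nu(K)$. The matrices $Q_K$ and $Q_{K^c}$ are independent. For a level $\lambda$, we therefore estimate two probabilities: that $K$ is critical with $\nu(K)\le\lambda$, and that $\nu(K^c)>\lambda$.

### 3.1 Arbitrary Distributions

Unless stated otherwise, we work in Model III and assume that $F$ and $G$ have positive densities. We first choose levels adapted to the distribution.

Fix $k\ge2$ and $\rho\in(0,1)$. For $\lambda\in\mathbb R$, define the nonincreasing function
$$W_\lambda(u)=F\big(2\lambda-F^{-1}(\max(u,\rho))\big)\quad(0\le u<1),\qquad W_\lambda(u)=0\quad(u\ge1).$$
Also define
$$\psi(a,a',y)=\max\Big\{y,\ \min_{0\le w\le1}\big(w^2a+2w(1-w)y+(1-w)^2a'\big)\Big\},$$
which is nondecreasing in each argument, and put
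$$b(\lambda)=\int_0^12uW_\lambda(u)\,du,\qquad\gamma(\lambda)=P\big(\psi(Q_{11},Q_{22},Q_{12})\le\lambda\big).$$

The functions $F,b,\gamma$ are continuous and nondecreasing, and they vanish at $-\infty$. For $\gamma$, continuity holds because a level set of $\psi$ meets each line parallel to $(1,1,1)$ only once. Since $F$ tends to $1$, there is a largest number $\lambda=\lambda(\rho)$ such that
$$F(\lambda)\le\rho,\qquad b(\lambda)\le\rho^2/k,\qquad\gamma(\lambda)\le\rho^2. \tag{4}$$
At this number, at least one of the three inequalities is an equality. Write $W=W_{\lambda(\rho)}$. Because $W$ is constant on $[0,\rho]$,
$$\int_0^1W(u)\,du\le\frac{b(\lambda(\rho))}{\rho}\le\frac\rho k. \tag{5}$$

A large index set is likely to reach the level $\lambda(\rho)$.

**Lemma 3.1.** *Let $|J|=m\ge2$ and $t=m\rho$. Then*
$$P\big(\nu(J)>\lambda(\rho)\big)\le\exp\Big(-\frac{\alpha^2t^2}{16(t+k)}\Big).$$

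*Proof.* Write $\lambda=\lambda(\rho)$. If $F(\lambda)=\rho$, the diagonal alone gives the bound $(1-\alpha\rho)^m\le\exp(-\alpha t)$, which suffices.

In each of the other two cases we define decreasing events $\mathcal A_{ij}$ in the variables $Q_{ii},Q_{jj},Q_{ij}$. They are symmetric in $i,j$, and each implies $\nu(J)\le\lambda$. Suppose that $P(\mathcal A_{ij})=p$ and $P(\mathcal A_{ij}\mid Q_{ii})\le\delta$. Then $\mu\ge m^2p/4$ and $\Delta\le\mu(1+2m\delta)$ in Theorem 2.2, so
$$P(\nu(J)>\lambda)\le\exp\Big(-\frac{m^2p}{8(1+2m\delta)}\Big). \tag{6}$$

If $\gamma(\lambda)=\rho^2$, take $\mathcal A_{ij}=\{\psi(Q_{ii},Q_{jj},Q_{ij})\le\lambda\}$. This event requires $Q_{ij}\le\lambda$. So (6) applies with $p=\rho^2$ and $\delta=\rho$, and gives $\exp(-t^2/(8+16t))$.

If $b(\lambda)=\rho^2/k$, put $V_i=G(Q_{ii})/\alpha\ge F(Q_{ii})$ and take
$$\mathcal A_{ij}=\{F(Q_{ij})\le W(\max(V_i,V_j))\}.$$
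On this event $Q_{ij}\le2\lambda-\max(Q_{ii},Q_{jj})$, so the objective at $(e_i+e_j)/2$ is at most $\lambda$. The $V_i$ are uniform on $(0,1/\alpha)$. Hence $p=\alpha^2\rho^2/k$, and by (5) we may take $\delta=\rho/k$. Now (6) gives $\exp(-\alpha^2t^2/(8k+16t))$. $\square$

We turn to the second-order condition. Some elements will be reserved for the first-order condition, so we need a bound that does without them. Call a set $Z$ of pairs in an index set $R$ *thin* if any $r$ indices contain at most $r$ pairs of $Z$, for every $r$. Let $\mathcal P(R,Z)$ be the event that $Q_S$ is positive definite on $e^\perp$ for every $S\subseteq R$ containing no pair of $Z$. This event involves only the elements of $Q_R$ outside $Z$.

**Lemma 3.2.** *In Models I and II, if $|R|=m$ and $Z$ is thin, then $P(\mathcal P(R,Z))\le C^m/m!$.*

*Proof.* Adding a constant to all elements does not change the form on $e^\perp$, so we may assume $G(0)=1/2$. In both models we then have
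$$P(Q_{12}\le0)\ge\tfrac14,\qquad P(Q_{12}\ge0)\ge\tfrac14,\qquad P(Q_{12}\ge\eta/2)\ge\tfrac12(1-G(\eta))\quad(\eta\ge0).$$
As in [5, Theorem 3.3], we condition on the diagonal. Let $\eta_1<\dots<\eta_m$ be the diagonal elements of $Q_R$, and put $\theta_r=1-G(\eta_r)$.

Fix $r$. Put $\eta=\max(\eta_r,0)$, $w=\lfloor r/11\rfloor$ and $p=P(Q_{12}\ge\eta/2)$, so that $p\ge\theta_r/4$. Suppose first that $r\ge300$ and $wp\ge1$. Among the $r$ indices with the smallest diagonal elements, choose disjoint groups $I_0,\dots,I_{10}$ of size $w$. Let
$$z=(z_0,\dots,z_{10})=(5,-2,-2,-2,-2,-2,1,1,1,1,1),$$
so that $z\perp e$ and $\|z\|^2=50$. For $a\ne a'$, call a pair $i\in I_a$, $j\in I_{a'}$ *good* if
$$Q_{ij}\le0\ \text{ when }z_az_{a'}>0,\qquad Q_{ij}\ge0\ \text{ when }z_az_{a'}=-2,\qquad Q_{ij}\ge\eta/2\ \text{ when }z_az_{a'}=-10.$$
A *transversal* is a set $S$ with one index from each group. If all its pairs are good, then
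$$z^TQ_Sz\le50\eta-2\cdot5\cdot10\cdot\eta/2=0.$$
Thus on $\mathcal P(R,Z)$, no transversal that avoids the pairs of $Z$ has all its pairs good.

At most $rw^9\le w^{11}/2$ transversals contain a pair of $Z$. We apply Theorem 2.2 to the others. A transversal has $55$ pairs, five of them of the third kind, so $\mu\ge4^{-50}w^{11}p^5/2$. Those five pairs form a star. Hence two transversals with exactly $j\ge2$ common indices share at most $j-1$ of them, and
$$\Delta\le\mu\sum_{j=2}^{11}\binom{11}{j}w^{11-j}p^{6-j}\le2^{11}\mu\,\frac{w^{11}p^5}{w^2p}.$$
The conditional probability of $\mathcal P(R,Z)$ is therefore at most $\exp(-c_0r^2\theta_r)$ for an absolute constant $c_0>0$.

If instead $r<300$ or $wp<1$, then $r\theta_r\le300$. So for every $r$, the conditional probability is at most $\exp(300c_0m-c_0r^2\theta_r)$. Taking the geometric mean over $r$ gives
$$P(\mathcal P(R,Z))\le\exp(300c_0m)\ \mathbb E\exp\Big(-\frac{c_0}m\sum_{r=1}^mr^2\theta_r\Big).$$
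Put $\theta_{m+1}=0$. The spacings $\delta_j=\theta_j-\theta_{j+1}$ have joint density $m!$ on a subset of the positive orthant, and $\sum_rr^2\theta_r\ge\sum_jj^3\delta_j/3$. The last expectation is thus at most
$$m!\prod_{j=1}^m\frac{3m}{c_0j^3}\le\frac{(9/c_0)^m}{m!}.\qquad\square$$

With $Z=\emptyset$, the lemma extends the bound $2^m/(m+1)!$ of [5, Theorem 3.3] to Model II, apart from the constant.

The next estimate is the key step. Its proof is in the appendix.

**Theorem 3.3.** *There is an absolute constant $C_0\ge1$ such that, for $|K|=k\ge2$ and $0<\rho<1$,*
$$P\big(K\text{ is critical},\ \nu(K)\le\lambda(\rho)\big)\le\alpha^{-2}(C_0\rho)^k. \tag{7}$$
*In Models I and II, moreover,*
$$P\big(K\text{ is critical},\ \nu(K)\le\lambda(\rho)\big)\le(C\rho)^k/k!. \tag{8}$$

Together with the two lemmas, it yields our first main result.

**Theorem 3.4.** *There is an absolute constant $C$ such that in Models I and II, for every distribution on $\mathbb R$ and all $n,k\ge1$,*
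$$P(\kappa\ge k)\le\frac{C^k}{k!}.$$

*Proof.* By Lemma 2.4 we may assume positive densities. Since $\sum_{j\ge k}C^j/j!\le\exp(C)\,C^k/k!$, it suffices to bound $P(\kappa=k)$ for $2\le k\le n$.

Let $|K|=k$. Proposition 2.1 and Lemma 3.2 give
$$P(K\text{ is critical})\le C^k/k!. \tag{9}$$
If $n<2k$, there are at most $4^k$ sets $K$, and we are done.

Let $n\ge2k$, and put $N=\lceil n/k\rceil$ and $\rho_j=jk/n$. Set $\lambda_0=-\infty$, $\lambda_N=+\infty$, and $\lambda_j=\lambda(\rho_j)$ for $1\le j<N$. By (8), and by (9) when $j=N$,
$$P(K\text{ is critical},\ \nu(K)\le\lambda_j)\le(C\rho_j)^k/k!\qquad(1\le j\le N).$$

Suppose that $K$ supports a sparsest optimal solution, and let $j$ be the first index with $\nu(K)\le\lambda_j$. Then $\nu(K^c)>\lambda_{j-1}$. For $j\ge2$, apply Lemma 3.1 to $K^c$ with $\alpha=1/2$. Here $t\ge(j-1)k/2$, so $t/(t+k)\ge1/3$ and
$$P(\nu(K^c)>\lambda_{j-1})\le\exp(-(j-1)k/384).$$
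This bound is trivial for $j=1$. By independence and $\binom nk\le(3n/k)^k$,
$$P(\kappa=k)\le\frac{(3C)^k}{k!}\sum_{j\ge1}j^k\exp\Big(-\frac{(j-1)k}{384}\Big)\le\frac1{k!}\Big(3C\sum_{j\ge1}j\exp\Big(-\frac{j-1}{384}\Big)\Big)^k.$$
The series converges, which proves the theorem. $\square$

In particular, $\mathbb E\kappa$ is bounded by an absolute constant. The theorem replaces the $O(\sqrt n)$ and polylogarithmic support sizes in [7] by $O(1)$ in probability, and it covers normal data in Model I. Our constant is large, so for concave distributions (2) remains numerically better. The gain is that the rate $\exp(-k\ln k+O(k))$ of (2) needs no assumption on the distribution.

### 3.2 Normal Distribution

Now let $Q$ be GOE, so that $Q_{ii}\sim\mathcal N(0,1)$ and $Q_{ij}\sim\mathcal N(0,1/2)$ for $i\ne j$. Put $K=[k]$ and $m=k-1\ge1$. We parametrize the simplex in $\mathbb R^k$ by $y=(x_2,\dots,x_k)$, and write
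$$\sigma=\|x\|^{-2}\in[1,k],\qquad D(a)=\mathbb E\,{\det}_+(H_m+ae_1e_1^T).$$
The following formula is of Kac–Rice type. Related integral formulas appear in the work of Kingman [10] and Pittel [11] on local optima.

**Lemma 3.5.** *On the event that $K$ is critical, let $x$ be the minimizer for $Q_K$ and let $\tau=-\nu(K)$. The restriction of the law of $(y,\tau)$ to this event has density*
$$g(y,\tau)=(2\pi)^{-1/2}\pi^{-m/2}\sigma^{k/2+1}\exp\big(-\tau^2\sigma(2k-\sigma)/2\big)\,D\big(\tau(k-\sigma)\big).$$

*Proof.* Write $Q$ for $Q_K$. Let $T=[e_2-e_1,\dots,e_k-e_1]$, so that $x=e_1+Ty$. We use $B=T^TQT$, $\beta=T^TQe_1$ and $Q_{11}$ as linear coordinates for $Q$. By Proposition 2.1, $K$ is critical with data $(y,\tau)$, where $x>0$, exactly when
$$B\succ0,\qquad\beta=-By,\qquad Q_{11}=-\tau+y^TBy.$$
For fixed $B\succ0$, the map $(y,\tau)\mapsto(\beta,Q_{11})$ is injective with absolute Jacobian $\det B$. For fixed $y$, the linear map $(B,\beta,Q_{11})\mapsto(B,Qx)$ preserves volume, because
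$$T^TQx=\beta+By,\qquad e_1^TQx=Q_{11}+\beta^Ty,\qquad\det[e_1,T]=1.$$
Therefore $g(y,\tau)$ is the density of $Qx$ at $-\tau e$, multiplied by $\mathbb E[\det_+B\mid Qx=-\tau e]$.

Let $u=x/\|x\|$, and let $[u,O]$ be an orthogonal matrix. By orthogonal invariance, $u^TQu$, $O^TQu$ and $O^TQO$ are independent. They are distributed as $\mathcal N(0,1)$, $\mathcal N(0,I/2)$ and $H_m$, respectively. Since $u^Te=\sqrt\sigma$ and $\|O^Te\|^2=k-\sigma$, the density of $Qx$ at $-\tau e$ is
$$\sigma^{k/2}(2\pi)^{-1/2}\pi^{-m/2}\exp\big(-\tau^2\sigma^2/2-\tau^2\sigma(k-\sigma)\big).$$
If $Qx=-\tau e$, then $(Q+\tau E)x=0$, and so
$$B=T^T(Q+\tau E)T=(O^TT)^T\big(O^TQO+\tau O^Te\,e^TO\big)(O^TT).$$
Finally, $\det[x,T]=1$ gives $\det(O^TT)^2=\sigma$. By orthogonal invariance again, the conditional expectation equals $\sigma D(\tau(k-\sigma))$. $\square$

Let $f(\tau)=\int g(y,\tau)\,dy$, where the integral is over the simplex, and let $q=\Phi(-\tau)$.

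**Lemma 3.6.** *The ratio $r(\tau)=f(\tau)/(\tau\phi(\tau)q^{2m})$ satisfies*
$$r(\tau)\le k^{Ck}p_{k-2}\quad(\tau\ge3),\qquad\lim_{\tau\to\infty}r(\tau)=k\,m^{1-m}\pi^{m/2}d_{k-2}.$$

*Proof.* Taking a Schur complement gives
$$D(a)=\mathbb E\big[{\det}_+H_{m-1}\cdot(a+\xi-v^TH_{m-1}^{-1}v)_+\big],$$
where $\xi\sim\mathcal N(0,1)$, $v\sim\mathcal N(0,I/2)$ and $H_{m-1}$ are independent. Hence $D(a)\le(a+1)d_{k-2}$ for $a\ge0$. By dominated convergence, $D(a)/a\to d_{k-2}$ as $a\to\infty$.

Since $\sigma(2k-\sigma)=2k-1+(\sigma-1)(2k-1-\sigma)$, symmetry gives
$$f(\tau)=k\pi^{-m/2}\phi(\tau)\exp(-m\tau^2)\int\sigma^{k/2+1}\exp\Big(-\frac{\tau^2(\sigma-1)(2k-1-\sigma)}2\Big)D(\tau(k-\sigma))\,dy.$$
This integral is over the part of the simplex where $x_1$ is the largest component.

Put $w=1-x_1=\sum_jy_j$. On this part $\|x\|^2\le x_1$, so $\sigma-1\ge w$. Also $2k-1-\sigma\ge m$ and $\sigma^{k/2+1}\le\exp(2m(\sigma-1))$. For $\tau\ge3$ the integrand is therefore at most $k\tau d_{k-2}\exp(-m\tau^2w/4)$, and the integral is at most
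$$k\tau d_{k-2}\,(m\tau^2/4)^{-m}.$$
Next substitute $y=y'/\tau^2$ and use $\sigma=1+2w+O(w^2)$. By dominated convergence, the integral is asymptotic to
$$m\tau d_{k-2}\,(2m\tau^2)^{-m}.$$
The usual normal tail estimates give $\exp(-\tau^2)/\tau^2\le8\pi q^2$ for $\tau\ge1$, and $\exp(-\tau^2)/\tau^2\sim2\pi q^2$ as $\tau\to\infty$. Together with (3), they prove both claims. $\square$

This leads to our second main result.

**Theorem 3.7.** *Let $Q$ be GOE. There is an absolute constant $C$ such that, for all $n\ge k\ge2$,*
$$P(\kappa=k)\le C\exp(-k^2/4)\,\frac{\sqrt{\ln n}}{n^{k-1}}. \tag{10}$$
*For each fixed $k\ge2$, as $n\to\infty$,*
$$P(\kappa=k)\sim c_k\frac{\sqrt{\ln n}}{n^{k-1}},\qquad c_k=\frac{\sqrt2\,(2k-2)!\,\pi^{(k-1)/2}}{(k-1)!\,(k-1)^{k-2}}\,d_{k-2}. \tag{11}$$

*Proof.* No diagonal element lies below the optimal value. Hence
$$P(\kappa=k)\le\binom nk\int_{-\infty}^\infty f(\tau)\Phi(\tau)^{n-k}\,d\tau. \tag{12}$$
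We have $\int f\le p_{k-1}\le p_{k-2}$ and $\sup_nn^{2k}\Phi(3)^n\le(Ck)^{2k}$. So the range $\tau<3$ contributes at most $k^{Ck}p_{k-2}n^{-k}$.

For $\tau\ge3$, substitute $z=n\Phi(-\tau)$. This range contributes
$$\binom nk\frac{\sqrt{2\ln n}}{n^{2m+1}}\int_0^{n\Phi(-3)}r(\tau)\,\frac{\tau}{\sqrt{2\ln n}}\,z^{2m}\Big(1-\frac zn\Big)^{n-k}dz. \tag{13}$$
Here $(1-z/n)^{n-k}\le2^k\exp(-z)$, and
$$\tau\le\sqrt{2\ln(n/z)}\le\sqrt{2\ln n}\,(1+1/z).$$
By Lemma 3.6, the integrand in (13) is at most $k^{Ck}p_{k-2}(1+1/z)z^{2m}\exp(-z)$. It follows that
$$P(\kappa=k)\le k^{Ck}p_{k-2}\sqrt{\ln n}/n^{k-1}.$$
Since $\ln3>1$, Theorem 2.3 gives (10).

Now fix $k$. For fixed $z$ we have $\tau/\sqrt{2\ln n}\to1$. By dominated convergence, the right side of (12) is asymptotic to
$$\frac{\sqrt{2\ln n}}{k!\,n^m}\cdot k\,m^{1-m}\pi^{m/2}d_{k-2}\cdot(2m)!=c_k\frac{\sqrt{\ln n}}{n^{k-1}}.$$

For the lower bound, suppose that $K$ is critical, that $\nu(K^c)>\nu(K)$, and that all elements between $K$ and $K^c$ exceed $\nu(K)$. Let $S$ support a sparsest optimal solution, so that $\nu(S)\le\nu(K)$. By Proposition 2.1(b), $S$ lies inside $K$ or inside $K^c$. The second case is excluded, and criticality of $K$ then forces $S=K$. These events are therefore disjoint for different $K$, and
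$$P(\kappa=k)\ge\binom nk\int_3^\infty f(\tau)L_n(\tau)\,d\tau,\qquad L_n(\tau)=P(\nu(K^c)>-\tau)\,\Phi(\sqrt2\tau)^{k(n-k)}.$$
Clearly $L_n(\tau)\le\Phi(\tau)^{n-k}$.

Summing (10) over all support sizes at least two shows that $\nu(K^c)$ equals the smallest diagonal element of $Q_{K^c}$ with probability tending to one. For fixed $z$, we also have $\Phi(-\sqrt2\tau)=O(\tau q^2)=o(1/n)$. Hence $L_n(\tau)\to\exp(-z)$. Dominated convergence, as in (13), shows that the lower bound has the same asymptotics as the upper bound. $\square$

Since $d_0=1$ and $d_1=(2\pi)^{-1/2}$, we recover the constant $c_2=2\sqrt{2\pi}$ of [4], and we obtain
$$P(\kappa=3)\sim6\sqrt\pi\,\frac{\sqrt{\ln n}}{n^2}.$$
For every fixed $k\ge2$, the bound of [5, Theorem 3.10] exceeds the true probability by a factor of order $n(\ln n)^{k-3/2}$.

## 4 Tightness and Extensions

We first show that the factorial in Theorem 3.4 cannot be improved, even among concave distributions.

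**Theorem 4.1.** *For all $n\ge k\ge2$, there is a continuous cdf, concave on its support, for which $P(\kappa=k)\ge(4k)^{-k}$ in Model I. For $n=k$, the same holds in Model II.*

*Proof.* Let $Q$ have positive elements, and let $x$ be optimal with value $\lambda>0$. Then $(Qx)_j\ge\lambda$ for all $j$, with equality when $x_j>0$. In particular, $Q_{jj}x_j\le\lambda$ for all $j$. This yields the following implication:
$$\operatorname{supp}x\subseteq K\ \text{ and }\ \sum_{l\in K\setminus\{j\}}\frac{Q_{jl}}{Q_{ll}}<1\quad\Longrightarrow\quad x_j>0. \tag{14}$$
Indeed, $x_j=0$ would give $(Qx)_j<\lambda$.

In Model I, take $Q_{ij}=\exp(NU_{ij})$ with $U_{ij}$ uniform on $(0,1)$. The cdf is $(\ln x)/N$ on its support, which is concave. For $|K|=k$ and $i\in K$, consider the event on which:

- $U_{ij}<U_{ii}<1/2$ for $j\in K\setminus\{i\}$;
- $U_{ij}>U_{ii}$ and $U_{jj}>U_{ii}$ for $j\notin K$;
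- within $K\setminus\{i\}$, the diagonal variables are above $1-1/k$ and the off-diagonal variables are below $1-1/k$.

These events are disjoint. Since $(1-u)^2\ge1-2u$ and $(1-1/k)^{k-1}\ge\exp(-1)$, their union has probability at least
$$n\binom{n-1}{k-1}k^{1-k}\exp(1-k/2)\int_0^{1/2}u^{k-1}(1-2u)^{n-k}du=2^{-k}k^{1-k}\exp(1-k/2)>(4k)^{-k}.$$

Fix an outcome in one of these events, and let $N\to\infty$. Any optimal $x$ has $x_j\le Q_{ii}/Q_{jj}\to0$ for $j\ne i$, so $x_i\to1$. For $j\notin K$ and large $N$, we get $(Qx)_j\ge Q_{ij}x_i>Q_{ii}\ge\lambda$, and so $x_j=0$. For $j\in K\setminus\{i\}$ and large $N$, (14) gives $x_j>0$. Thus $\kappa=k$ for all large $N$, and Fatou's lemma proves the claim.

In Model II with $n=k$, take $M_{ij}=\exp(NU_{ij})$. The event that all diagonal variables are above $1-1/k$ and all others are below it has probability $k^{-k}(1-1/k)^{k(k-1)}>(4k)^{-k}$. On this event (14) gives $\kappa=k$ for large $N$, and Fatou's lemma applies again. $\square$

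Thus in Model I the supremum of $P(\kappa\ge k)$ over all distributions is $\exp(-k\ln k+O(k))$, uniformly in $n\ge k$. The theorem also shows that (2) is tight over its class of distributions, up to a factor $C^k$.

Our method also removes concavity from the setting of [6], at the price of a less explicit rate.

**Theorem 4.2.** *In Model III with arbitrary $F$ and $G$, there are $C_\alpha,c_\alpha>0$, depending only on $\alpha$, such that $P(\kappa\ge k)\le C_\alpha\exp(-c_\alpha k)$ for all $n$ and $k$.*

*Proof.* By Lemma 2.4, assume positive densities. For $2\le k\le n$, take $\rho=\varepsilon k/n$ with $\varepsilon=1/(6C_0)$. By Lemma 3.1 and (7),
$$P(\kappa=k)\le P(\nu([n])>\lambda(\rho))+\binom nk\alpha^{-2}(C_0\rho)^k\le\exp(-\alpha^2\varepsilon^2k/32)+\alpha^{-2}2^{-k}.$$
Summing over support sizes gives the result. $\square$

For $\alpha<1$, exponential decay is the best possible. Take $n=k$ and $F$ uniform on $(0,1)$. Let each diagonal element equal $k$ with probability $1-\alpha$, and have cdf $F$ otherwise. Then (14) gives $P(\kappa=k)\ge(1-\alpha)^k$.

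## 5 Conclusions

In both i.i.d. models, the sparsity of optimal solutions to a random StQP requires no assumption on the distribution. The support size has a factorial tail, uniformly in the dimension and the distribution, and no such uniform bound can be smaller by more than an exponential factor. For the GOE, we have found the exact asymptotic probability of every fixed support size.

Several questions remain open. We do not know the best constant in Theorem 3.4. Our lower bound for Model II uses $n=k$, and the worst case may be smaller when $n$ is much larger than $k$. Finally, (11) is proved only for fixed $k$, and it would be interesting to know how fast $k$ may grow with $n$ before it fails.

## Appendix: Proof of Theorem 3.3

The proof has three steps. We first select two elements in each row of a critical set. We then turn this selection into a list of conditions on disjoint sets of elements. Finally, we sum over all possible lists. Throughout, $\lambda=\lambda(\rho)$ and $s=\lfloor\log_2k\rfloor+1$.

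### Step 1

The selection uses the greedy halving argument familiar from dominating sets in tournaments.

**Lemma A.1.** *There is a family $\mathcal H$ of at most $k^s4^k$ maps $K\to K$, not depending on $Q$ and each taking at most $s$ values, with the following property. If $K$ is critical, there are $h\in\mathcal H$ and $l:K\to K$ such that, for all $i\in K$,*
$$l(i)\ne i,\qquad Q_{i\,l(i)}<\nu(K),\qquad Q_{i\,h(i)}+Q_{i\,l(i)}\le2\nu(K). \tag{15}$$

*Proof.* Let $x$ be as in Proposition 2.1, and let $l(i)$ be the position of a smallest element in row $i$ of $Q_K$. The row has $x$-weighted mean $\nu(K)$, and $Q_{ii}>\nu(K)$. This gives the first two claims.

Apply Markov's inequality, with weights $x_j$, to the nonnegative numbers $Q_{ij}-Q_{i\,l(i)}$. It shows that
$$N_i=\{j\in K:\ Q_{ij}+Q_{i\,l(i)}\le2\nu(K)\}$$
has $x$-weight at least $1/2$. By averaging, for any set of rows there is a column that belongs to $N_i$ for at least half of those rows $i$.

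Remove these rows and repeat. We obtain sets $K=S_0\supseteq S_1\supseteq\dots\supseteq S_s=\emptyset$ with $|S_j|\le k2^{-j}$, and columns $h_1,\dots,h_s$ with $h_j\in N_i$ for all $i\in S_{j-1}\setminus S_j$. Put $h(i)=h_j$ for these $i$. The number of maps that arise from such sets and columns is at most
$$k^s\prod_{j\ge0}2^{k2^{-j}}=k^s4^k.\qquad\square$$

### Step 2

Suppose that $K$ is critical and $\nu(K)\le\lambda$. For $i\ne j$, put $U_{ij}=F(Q_{ij})$. Call the pair $\{i,j\}$ *light* if $U_{ij}\le\rho$, and let $\Gamma$ be the graph of light pairs on $K$. By (4), every pair with $Q_{ij}\le\lambda$ is light. Hence each pair $\{i,l(i)\}$ is light, and $\Gamma$ is connected by Proposition 2.1(b). So either $\Gamma$ is a tree, or it has at least $k$ edges.

If $\Gamma$ is a tree, let $K_1,K_2$ be the classes of its proper two-coloring. Let $f_1$ and $f_2$ be positions of smallest elements of $Q_{K_1}$ and $Q_{K_2}$, with diagonal positions allowed. Let $f_3$ be the position of a smallest element between $K_1$ and $K_2$. Proposition 2.1(b) gives $Q_{f_3}<\nu(K)$. With $w=\sum_{i\in K_1}x_i$, we also have
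$$\nu(K)=x^TQ_Kx\ge w^2Q_{f_1}+2w(1-w)Q_{f_3}+(1-w)^2Q_{f_2}.$$
Therefore
$$\psi(Q_{f_1},Q_{f_2},Q_{f_3})\le\lambda. \tag{16}$$
Note that $f_3$ is an edge of $\Gamma$, while $f_1$ and $f_2$ are not.

Let $X$ consist of the values of $h$ and, in the tree case, the indices occurring in $f_1,f_2,f_3$. Then $|X|\le s+6$. Split $R=K\setminus X$ into three parts:

- $R_1$ consists of the $i\in R$ for which $\{i,h(i)\}$ is light;
- $R_3$ consists of the indices that have a twin, where $i,j\in R\setminus R_1$ are *twins* if $l(i)=j$ and $l(j)=i$;
- $R_2=R\setminus(R_1\cup R_3)$.

For $i\in R_2\cup R_3$ we have $U_{i\,h(i)}>\rho$, so (15) gives $U_{i\,l(i)}\le W(U_{i\,h(i)})$. Thus
$$U_{i\,h(i)}\le\rho\qquad(i\in R_1), \tag{17}$$
$$U_{i\,l(i)}\le W(U_{i\,h(i)})\qquad(i\in R_2), \tag{18}$$
$$U_{ij}\le W\big(\max(U_{i\,h(i)},U_{j\,h(j)})\big)\qquad(\{i,j\}\text{ a pair of twins}). \tag{19}$$

The left sides of (17)–(19) use at most $|R|=k-|X|$ edges of $\Gamma$. If $\Gamma$ is not a tree, choose a set $L$ of $|X|$ further edges. If $\Gamma$ is a tree, choose a set $L$ of $|X|-2$ further edges, all different from $f_3$. In both cases
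$$U_f\le\rho\qquad(f\in L). \tag{20}$$

No matrix position occurs twice in (16)–(20), for the following reasons.

- The pairs $\{i,h(i)\}$, $i\in R$, are distinct, because $i$ is the only index of such a pair that lies in $R$.
- The pairs $\{i,l(i)\}$, $i\in R_2\cup R_3$, are light. So they differ from the pairs $\{j,h(j)\}$ with $j\in R_2\cup R_3$, which are not light. They also differ from those with $j\in R_1$, which have no index in $R_2\cup R_3$.
- Two pairs $\{i,l(i)\}$ with $i\in R_2\cup R_3$ coincide only for twins, and (19) lists each such pair once.
- The positions $f_1,f_2,f_3$ are distinct and have no index in $R$.
- The pairs in $L$ are light, and they were chosen to avoid all the other light pairs that occur.

### Step 3

A *pattern* is a possible outcome of Step 2. It consists of the map $h$, the triple $(f_1,f_2,f_3)$ if present, the partition $(R_1,R_2,R_3)$, the restriction of $l$ to $R_2\cup R_3$, and the set $L$. We have shown that the event in Theorem 3.3 implies (17)–(20), and (16) when the triple is present, for some pattern.

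Fix a pattern. Its conditions involve disjoint sets of elements, so they are independent. Their probabilities are bounded as follows.

- Each condition in (17) or (20) has probability $\rho$.
- Each condition in (18) has probability $\int_0^1W\le\rho/k$, by (5).
- Each condition in (19) has probability $b(\lambda)\le\rho^2/k$.
- Condition (16) has probability at most $\alpha^{-2}\gamma(\lambda)\le\alpha^{-2}\rho^2$. Indeed, it is decreasing in $Q_{f_1}$ and $Q_{f_2}$, and $F\le G/\alpha$. So replacing the cdf $F$ by $G$ for either variable costs a factor of at most $1/\alpha$.

Whether or not the triple is present, the product of these probabilities is at most
$$\alpha^{-2}\rho^k\,k^{-|R_2|-|R_3|/2}.$$

Given the partition, there are at most $k^{|R_2|+|R_3|/2}$ choices for the restriction of $l$, since $l$ is a perfect matching on $R_3$. This cancels the power of $k$. The number of choices for $h$, the triple, the partition and $L$ is at most
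$$k^s4^k\cdot(1+k^6)\cdot3^k\cdot k^{2(s+6)}\le C_0^k,$$
because $s=O(\ln k)$. This proves (7).

For (8), fix a pattern again, and let $R'$ be $R$ with the endpoints of the pairs in $L$ removed. Then $|R'|\ge k-3(s+6)$. Let $Z$ be the set of pairs $\{i,l(i)\}$, $i\in R_2\cup R_3$, that lie inside $R'$. Each index contributes at most one pair, and that pair contains it, so $Z$ is thin.

Criticality of $K$ implies $\mathcal P(R',Z)$. The only elements of $Q_{R'}$ that occur in (16)–(20) are those in $Z$. Hence $\mathcal P(R',Z)$ is independent of these conditions. In Models I and II, Lemma 3.2 therefore multiplies the bound for each pattern by at most
$$\frac{C^{|R'|}}{|R'|!}\le\frac{C^k\,k^{3(s+6)}}{k!}.$$
Since $\alpha\ge1/2$ in these models and $k^{3(s+6)}\le C^k$, this proves (8). $\square$
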